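# Worst-Case Excess over the Epsilon-Capacity for Mixed Memoryless Channels with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**—For mixed memoryless channels with $k$ input letters, the converse to the single-letter formula for the $\varepsilon$-capacity counts types, and so loses up to $k\log(n+1)$ nats at code length $n$. This paper determines how far that loss can be reduced for large alphabets. Fix $0<\varepsilon<\varepsilon'<1$. It is shown that no code with error probability $\varepsilon$ exceeds $n$ times the $\varepsilon'$-capacity by more than $O(n^{2/3}\log(kn))$ nats, uniformly over countable mixtures and output alphabets. Conversely, for fixed $\gamma>0$, large $n$ and $k\ge n^{2/3+\gamma}$, a channel depending on $n$ is constructed on which the excess is of order $n^{2/3}\log k$. Hence the code length from which the $\varepsilon'$-capacity bounds the rate to a fixed accuracy, on all channels with $k$ inputs, is of exact order $(\log k)^3$.

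## I. Introduction

A *mixed memoryless channel* draws one stationary memoryless component at random and uses it throughout the block. Its capacity was found by Ahlswede [1]. Yagi and Nomura [16] gave a single-letter formula for its $\varepsilon$-capacity, assuming a finite input alphabet, a general output alphabet and at most countably many components.

The converse in [16] is uniform in the components and in the output alphabet, but it depends heavily on the number $k$ of input letters. Following Hayashi [7], it averages the auxiliary output measure over all input types. This costs up to $k\log(n+1)$ nats, which is small compared with $n$ only when $n$ is at least of order $k$. For a single channel, type counting can be avoided by using the capacity-achieving output distribution. The remainder is then $\sqrt n$ times a logarithm, and one might expect the same for mixtures.

Later work does not settle this question. Yagi, Han and Nomura [15] extended the formula to general mixtures and found the $\sqrt n$ term for well-ordered channels. Second-order terms are also known for compound channels [12] and for channels whose state is known at both ends [14], and Han and Yagi [6] have treated mixed multiple-access channels. These results keep the alphabets fixed. To the best of our knowledge, neither a uniform converse logarithmic in $k$ nor an obstruction to one has been given for general mixtures.

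This paper shows that type counting can be avoided, but that the correct power of $n$ is then $2/3$. We compare codes of error probability $\varepsilon$ with the $\varepsilon'$-capacity, where $0<\varepsilon<\varepsilon'<1$ are fixed. First, a converse with remainder $O(n^{2/3}\log(kn))$ is proved. Then channels built from Hadamard matrices are shown to attain this order when $k\ge n^{2/3+\gamma}$ for a fixed $\gamma>0$. In that range the dependence on the number $L$ of components is also determined, provided that $L$ exceeds a constant times $\sqrt n\log k$. For $\sqrt n\log n\ll k\le n^{2/3}$, the same channels show that the type-counting term of [16] is optimal up to its logarithm.

The converse replaces a constant-composition subcode by a subcode that maximizes an entropy functional. This step is in the spirit of wringing [2], weak regularity [5] and entropy-efficient decompositions of measures [4]. A similar trade-off gives the exponent $2/3$ for mean-field approximation [9].

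## II. Preliminaries

### A. Mixed Memoryless Channel and $\varepsilon$-Capacity

Logarithms are natural unless a base is shown, and $[N]:=\{1,\dots,N\}$. Let $\mathcal X$ be finite, let $\mathcal Y$ be a measurable space, and let $\{W_\ell\}_{\ell\in\Omega}$ be at most countably many channels from $\mathcal X$ to $\mathcal Y$. For a probability distribution $w$ on $\Omega$, the mixed memoryless channel $\boldsymbol W$ is
$$W^n(\boldsymbol y|\boldsymbol x)=\sum_{\ell\in\Omega}w_\ell\prod_{t=1}^nW_\ell(y_t|x_t).$$
We write $PW_\ell$ and $I(P,W_\ell)$ for the output distribution and the mutual information under the input $P$. Ratios of measures are Radon–Nikodym derivatives. Since $\mathcal X$ is finite, $I(P,W_\ell)$ is continuous and concave in $P$.

Let $M^*(n,\varepsilon|\boldsymbol W)$ be the largest size of a code of length $n$ with average error probability at most $\varepsilon$. By [16, Theorem 1 and Lemma 2], the $\varepsilon$-capacity is
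$$C(\varepsilon|\boldsymbol W)=\sup_P\sup\big\{R\ \big|\ w\{\ell: I(P,W_\ell)\le R\}\le\varepsilon\big\}
=\sup_P\sup_{S:\,w(S)\ge1-\varepsilon}\ \inf_{\ell\in S}I(P,W_\ell).\tag{1}$$
Letting $R$ decrease to $C(\varepsilon|\boldsymbol W)$ in the first expression gives
$$w\{\ell: I(P,W_\ell)\le C(\varepsilon|\boldsymbol W)\}\ge\varepsilon\qquad(\forall P).\tag{2}$$

### B. Worst-Case Excess

**Definition 1.** Fix $0<\varepsilon<\varepsilon'<1$. For $n\ge1$, $k\ge2$ and $1\le L\le\infty$, the *worst-case excess* is
$$\Delta(n,k,L):=\sup_{\boldsymbol W}\big\{\log M^*(n,\varepsilon|\boldsymbol W)-nC(\varepsilon'|\boldsymbol W)\big\},$$
where $\boldsymbol W$ ranges over the mixed memoryless channels with $|\mathcal X|\le k$ and $|\Omega|\le L$. □

**Remark 1.** The converse in [16] also uses a margin in $\varepsilon$, and no nontrivial uniform bound holds without one. Mix a constant-output channel of weight $\varepsilon+\delta$ with a noiseless channel, where $0<\delta<\min\{\varepsilon k^{-n},1-\varepsilon\}$. Then $C(\varepsilon|\boldsymbol W)=0$. However, the code consisting of all $k^n$ words has error probability $(\varepsilon+\delta)(1-k^{-n})\le\varepsilon$. □

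### C. Known Facts

Besides elementary inequalities and the minimax theorem, we use the following.

- **(F1)** If $P$ maximizes $I(\cdot,V)$ for a finite-input channel $V$, then $D(V(\cdot|x)\|PV)\le I(P,V)$ for every $x$ [10].
- **(F2)** For any input distribution and any real $\varphi$, there is a code with maximum error probability at most $\varepsilon$ and size at least
$$e^{\varphi}\Big(\varepsilon-\Pr\Big\{\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}\le\varphi\Big\}\Big).$$
This is Feinstein's bound [13, Theorem 1].
- **(F3)** The square root of the Jensen–Shannon divergence $\frac12D(Q\|\frac{Q+Q'}2)+\frac12D(Q'\|\frac{Q+Q'}2)$ satisfies the triangle inequality [11].

## III. Main Theorems

### A. Upper Bound for General Mixed Memoryless Channels

Throughout the paper, $\Lambda:=\log(2k(n+1))$.

**Theorem 1.** Let $\boldsymbol W$ be a mixed memoryless channel with $|\mathcal X|\le k$ and $|\Omega|\le L\le\infty$, where $k\ge2$. Let $n\ge1$ and $0\le\varepsilon<\varepsilon'<1$.

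(a) With $\tau:=\log\frac{4e}{\varepsilon'-\varepsilon}$,
$$\log M^*(n,\varepsilon|\boldsymbol W)\le nC(\varepsilon'|\boldsymbol W)+3\Lambda\sqrt{n\tau}+2\tau+\min\big\{2\Lambda(n^2\tau)^{1/3},\ k\log(n+1),\ 2L\big\}.\tag{3}$$

(b) If $\varepsilon'>2\varepsilon$, then
$$\log M^*(n,\varepsilon|\boldsymbol W)\le nC(\varepsilon'|\boldsymbol W)+9k+c\Lambda\sqrt n,$$
where $c$ depends only on $\varepsilon'-2\varepsilon$.

(Proof) See Sect. V. □

The second entry of the minimum is the type-counting term of [16]. The main point is the first entry. Its dependence on the margin is mild: if $\varepsilon'-\varepsilon=1/n$, the remainder grows only by a factor of order $(\log n)^{1/3}$.

### B. Lower Bound

**Theorem 2.** For $0<\varepsilon<\varepsilon'<1$ there are constants $c_1,c_2>0$ such that, for all $n\ge1$, $k\ge2$ and $1\le L\le\infty$,
$$\Delta(n,k,L)\ge c_1\min\Big\{L,\ k,\ n^{2/3}\log\Big(2+\frac{k}{n^{2/3}}\Big)\Big\}-c_2\sqrt n\log k.\tag{4}$$
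The bound is attained with finitely many equally weighted components, at most $k$ output letters, and a code whose maximum error probability is at most $\varepsilon$.

(Proof) See Sect. VI. □

The two levels may be far apart, for example $\varepsilon=0.01$ and $\varepsilon'=0.99$. The channel depends on $n$. This is unavoidable, since (3) limits the excess of any fixed channel to $O(\sqrt n\log n)$.

### C. Order of the Excess

We write $f\asymp g$ when $f/g$ lies between two positive constants.

**Corollary 1.** Fix $0<\varepsilon<\varepsilon'<1$ and $\gamma>0$. There is a constant $c$ such that the following hold for all $n\ge c$. All constants depend only on $\varepsilon,\varepsilon',\gamma$.

(i) If $k\ge n^{2/3+\gamma}$ and $L\ge c\sqrt n\log k$, then
$$\Delta(n,k,L)\asymp\min\{L,\ n^{2/3}\log k\}.$$

(ii) If $c\sqrt n\log n\le k\le n^{2/3}$ and $L\ge k$, then $\Delta(n,k,L)$ is at least of order $k$ and at most of order $k\log n$. If also $\varepsilon'>2\varepsilon$, then $\Delta(n,k,L)\asymp k$.

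(Proof) In case (i), both $\Lambda$ and $\log(k/n^{2/3})$ are of order $\log k$, and $k\ge n^{2/3}\log(k/n^{2/3})$. Thus the minimum in (4) is of order $\min\{L,n^{2/3}\log k\}$. In case (ii), it is of order $k$, and $\Lambda\asymp\log n$. In both cases the first term of (4) is at least twice the second when $c$ is large. Theorem 1 gives the upper bounds. □

**Corollary 2.** Fix $0<\varepsilon<\varepsilon'<1$ and an accuracy $\delta>0$. Let $n_\delta(k)$ be the least $n_0$ such that $\Delta(n,k,\infty)\le\delta n$ for all $n\ge n_0$. Then
$$n_\delta(k)\asymp(\log k)^3\qquad(k\to\infty).$$

(Proof) By (3), $\Delta/n=O(n^{-1/3}\log(kn))$. This is below $\delta$ once $n$ exceeds a large multiple of $(\log k)^3$. For $n=\lfloor c'(\log k)^3\rfloor$ and large $k$ we have $k\ge n$, so Corollary 1(i) gives $\Delta/n\asymp n^{-1/3}\log k$. This exceeds $\delta$ if $c'$ is small. □

For a bounded number of components, (3) shows that a length of order $(\log k)^2$ suffices. The cube is therefore an effect of mixing many channels.

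**Remark 2.** The bounds do not match in every range. A gap of at most a logarithmic factor remains in Corollary 1(ii) when $\varepsilon'\le2\varepsilon$, and also when $n^{2/3}<k\le n^{2/3+o(1)}$. If $k$ or $L$ is much smaller than $\sqrt n\log k$, then (4) gives no information. □

## IV. One-Shot Bounds for Subcodes

This section gives the two lemmas behind Theorem 1. Duplicating input letters changes neither $M^*$ nor $C$, so we take $|\mathcal X|=k$. Fix a code of length $n$, and let $T_i$ be the type of the codeword of message $i$. We write $\langle T,f\rangle:=\sum_xT(x)f(x)$.

Let $P_{\rm u}$ be uniform on $\mathcal X$. For an input distribution $P$, define
$$Q_\ell^P:=\frac{nP+P_{\rm u}}{n+1}\,W_\ell,\qquad d_\ell^P(x):=D\big(W_\ell(\cdot|x)\,\big\|\,Q_\ell^P\big).$$
Then $W_\ell(\cdot|x)\le k(n+1)Q^P_\ell$, and hence $0\le d^P_\ell\le\Lambda$. Since $Q_\ell^P\ge\frac n{n+1}PW_\ell$, every distribution $T$ on $\mathcal X$ satisfies
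$$\langle T,d_\ell^P\rangle\le\sum_xT(x)D(W_\ell(\cdot|x)\|PW_\ell)+\frac1n=I(T,W_\ell)+D(TW_\ell\|PW_\ell)+\frac1n.\tag{5}$$

The first lemma is a version of the componentwise meta converse of [13], [16].

**Lemma 1.** Let $A$ be a nonempty set of messages, each with error probability at most $\varepsilon_1$ over $W^n$. Let $J$ be uniform on $A$ and independent of $\ell\sim w$. Suppose that, for some $P$, $R$ and $\zeta\in(0,1)$,
$$\Pr\{\langle T_J,d^P_\ell\rangle\le R\}\ge\varepsilon_1+2\zeta.$$
Then
$$\log|A|\le nR+\Lambda\sqrt{8n\log(1/\zeta)}+\log(1/\zeta).$$

(Proof) See Appendix A. □

Lemma 1 depends on the types only through bounded linear functionals. The types of a subcode therefore need not coincide, or even be close in variational distance. It is enough that each functional is concentrated, and the next lemma shows that this costs little. Put $P_A:=|A|^{-1}\sum_{i\in A}T_i$.

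**Lemma 2.** Let $A_0$ be a nonempty set of messages, $\gamma>0$ and $\zeta\in(0,1)$. There is a nonempty $A\subseteq A_0$ with
$$\log\frac{|A_0|}{|A|}\le\frac{\log(e/\zeta)}{2\gamma^2}\log k$$
such that, for $J$ uniform on $A$ and every $f:\mathcal X\to[0,1]$,
$$\Pr\{\langle T_J-P_A,f\rangle>\gamma\}\le\zeta.$$

(Proof) Put $q:=2\gamma^2/\log(e/\zeta)$. Choose a nonempty $A\subseteq A_0$ that maximizes $q\log|A|-H(P_A)$. Comparison with $A_0$ gives $q\log(|A_0|/|A|)\le\log k$, which is the first claim. Comparison with a nonempty $A'\subseteq A$ gives
$$H(P_A)-H(P_{A'})\le q\log(|A|/|A'|).\tag{6}$$

Let $A':=\{i\in A:\langle T_i-P_A,f\rangle>\gamma\}$ and $p:=|A'|/|A|$. The functional has mean zero on $A$, so $p<1$, and we may assume $p>0$. Pinsker's inequality gives $D(P_{A'}\|P_A)\ge2\gamma^2$. Applying (6) to $A'$ and to $A'':=A\setminus A'$, we obtain
$$\begin{aligned}
2p\gamma^2&\le pD(P_{A'}\|P_A)+(1-p)D(P_{A''}\|P_A)\\
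&=H(P_A)-pH(P_{A'})-(1-p)H(P_{A''})\\
&\le q\Big(p\log\frac1p+(1-p)\log\frac1{1-p}\Big)\le qp\log\frac ep.
\end{aligned}$$
Thus $p\le\zeta$. □

## V. Proof of Theorem 1

Write $C':=C(\varepsilon'|\boldsymbol W)$, and consider a code with $M$ messages and average error probability at most $\varepsilon$. Set $\zeta:=(\varepsilon'-\varepsilon)/4$ for Part (a), and $\zeta:=(\varepsilon'-2\varepsilon)/8$ for Part (b).

Let $A_0$ be the set of messages with error probability at most $\varepsilon+\zeta$. For $i\in A_0$, let $S_i$ be the set of components over which message $i$ has error probability at most $1-2\zeta$. Markov's inequality gives
$$|A_0|\ge\zeta M,\qquad 1-w(S_i)\le\frac{\varepsilon+\zeta}{1-2\zeta}\le\varepsilon+3\zeta.\tag{7}$$

### A. Part (a)

Here $\tau=\log(e/\zeta)$. Suppose that Lemma 1 applies to some $A\subseteq A_0$ with $R=C'+\frac1n+R_1$. Then (7) yields
$$\log M\le nC'+3\Lambda\sqrt{n\tau}+2\tau+\Big(nR_1+\log\frac{|A_0|}{|A|}\Big).\tag{8}$$
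We bound the last bracket in three ways.

*(i) First entry.* Take $A$ from Lemma 2 with $\gamma:=(\tau/n)^{1/3}$, and put $P:=P_A$. By (2) and (5), the components with $\langle P,d_\ell^P\rangle\le C'+\frac1n$ have weight at least $\varepsilon'$. Applying Lemma 2 to $f=d_\ell^P/\Lambda$ for each $\ell$ gives
$$\Pr\Big\{\langle T_J,d_\ell^P\rangle\le C'+\frac1n+\gamma\Lambda\Big\}\ge\varepsilon'-\zeta=(\varepsilon+\zeta)+2\zeta.$$
So Lemma 1 applies with $R_1=\gamma\Lambda$. The bracket in (8) is at most
$$n\gamma\Lambda+\frac{\tau\log k}{2\gamma^2}\le2\Lambda(n^2\tau)^{1/3}.$$

*(ii) Second entry.* Let $P$ be the most frequent type in $A_0$, and let $A$ consist of the messages of that type. By (2) and (5), Lemma 1 applies with $R_1=0$. The bracket is at most $k\log(n+1)$.

*(iii) Third entry.* Assume $L<\infty$. We sort the messages by the sets $S_i$, as is done for compound channels (cf. [3]). Some set $S$ equals $S_i$ for a fraction at least $2^{-L}$ of $A_0$. By (7) we have $w(S)\ge1-\varepsilon'$, so (1) gives $\max_P\min_{\ell\in S}I(P,W_\ell)\le C'$.

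By the minimax theorem, there is a distribution $\pi$ on $S$ with $\max_P\sum_\ell\pi_\ell I(P,W_\ell)\le C'$. Let $P$ attain this maximum. Applying (F1) to the channel $\pi_\ell W_\ell(y|x)$ with output $(\ell,y)$, and then (5), we obtain
$$\sum_\ell\pi_\ell\langle T,d_\ell^P\rangle\le C'+\frac1n\qquad(\forall T).$$
Thus each message $i$ with $S_i=S$ has some $\ell\in S$ with $\langle T_i,d^P_\ell\rangle\le C'+\frac1n$. One index $\ell$ serves a set $A$ of size at least $|A_0|/(L2^L)$.

Apply Lemma 1 to the single component $W_\ell$, with $\varepsilon_1=1-2\zeta$ and $R_1=0$. The bracket is at most $\log(L2^L)\le2L$. This proves (3).

### B. Part (b)

By (2) and (7), for every pair $i,i'\in A_0$ the components satisfying
$$\ell\in S_i\cap S_{i'},\qquad I\Big(\frac{T_i+T_{i'}}2,W_\ell\Big)\le C'\tag{9}$$
have weight at least $\varepsilon'-2\varepsilon-6\zeta=2\zeta$. Condition (9) is symmetric in $i$ and $i'$. By averaging, there are $\ell$, $i'$ and a set $A_1\subseteq A_0$ of size at least $\zeta|A_0|$ such that every $i\in A_1$ satisfies (9) and $I(T_i,W_\ell)\le I(T_{i'},W_\ell)$.

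Fix this $\ell$, abbreviate $I(P):=I(P,W_\ell)$, and put
$$\mathrm{JS}(P,P'):=I\Big(\frac{P+P'}2\Big)-\frac{I(P)+I(P')}2.$$
This is the Jensen–Shannon divergence of $PW_\ell$ and $P'W_\ell$. For $i\in A_1$ we have $0\le\mathrm{JS}(T_i,T_{i'})\le C'-I(T_i)$.

The nonnegative integer $\lceil n(C'-I(T_i))\rceil$ takes at most $2n\Lambda$ values on $A_1$. Let $s$ be the most frequent one, taken on $A_2\subseteq A_1$. The set
$$K:=\{P:\mathrm{JS}(P,T_{i'})\le(s+k)/n\}$$
is convex, has positive volume in the simplex, and contains $T_i$ for each $i\in A_2$.

Put $t:=k/(2(s+k))$. Let $i\in A_2$ and $P=(1-t)T_i+tP'$ with $P'\in K$. Convexity of divergence and (F3) give
$$D(T_iW_\ell\|PW_\ell)\le2t\,D\Big(T_iW_\ell\Big\|\frac{T_i+P'}2W_\ell\Big)\le4t\,\mathrm{JS}(T_i,P')\le16t\,\frac{s+k}n=\frac{8k}n.$$
Hence $n\langle T_i,d_\ell^P\rangle\le nC'-s+8k+2$ by (5).

Each set $(1-t)T_i+tK$ lies in $K$ and has relative volume $t^{k-1}$. So some $P$ belongs to these sets for all $i$ in a set $A\subseteq A_2$ with
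$$\log(|A_2|/|A|)\le k\log(1/t)\le k+s.$$
Apply Lemma 1 to $A$ and the single component $W_\ell$, with $\varepsilon_1=1-2\zeta$. The terms in $s$ cancel, and
$$\log M\le nC'+9k+2+\log(2n\Lambda)+3\log(1/\zeta)+\Lambda\sqrt{8n\log(1/\zeta)}.$$
This proves Part (b). □

## VI. Proof of Theorem 2

### A. Construction of the Channel

Define the constants
$$\rho:=\frac\varepsilon6,\qquad\sqrt\lambda:=\frac{\rho^3(1-\varepsilon')^2}{1728},\qquad\alpha:=\frac{\lambda\rho(1-\varepsilon')^2}{24}.$$
They satisfy $\lambda\le\rho^3/4$, $\alpha\le(1-\varepsilon')/16$ and
$$\frac{\alpha^2}{(1-\varepsilon')^2}=\frac{3\lambda^{5/2}}\rho=\frac{\alpha\lambda\rho}{24}.\tag{10}$$

Let $N$ be a power of two with $2^{16}\le N\le n^{2/3}$. Let $a\ge1$ and $1\le b\le\log_2N$ be integers, and put $m:=ab$. These parameters are chosen in Sect. VI-D. For $j\in[m]$, write $\bar j:=\lceil j/b\rceil\in[a]$. Let $\Phi$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$, and $\Phi^2$ is $N$ times the identity.

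An input letter is a triple
$$x=(z,g,u)\in\mathcal X:=[N]^a\times\{\pm1\}^m\times\{0,1\}^m.$$
The components are indexed by $\ell=(j,r)\in[m]\times[N]$ and have equal weights. Put
$$\xi_\ell(x):=g_j\,\Phi(r,z_{\bar j}),\qquad\eta:=\frac Nn,\qquad\kappa:=\frac{\alpha N^{3/2}}n.$$
Then $\eta\le2^{-8}$ and $\kappa\le\alpha$. At each use, $W_\ell$ picks one of three modes independently of the input and tells the receiver which one.

1. With probability $1-\eta-\kappa$, it outputs $z$.
2. With probability $\eta$, it outputs $(z,g)$.
3. With probability $\kappa$, it outputs $u$ if $\xi_\ell(x)=1$, and an erasure otherwise.

Thus $|\mathcal X|=N^a4^m$ and $|\mathcal Y|=(N^a+1)(2^m+1)\le|\mathcal X|$. Under the uniform input, all components have the same output distribution $Q$ and the same mutual information
$$I_0:=(1-\kappa)a\log N+\eta m\log2+\kappa\Big(1+\frac m2\Big)\log2.$$

The idea is as follows. Biasing $g$ as a function of $z$ can make Mode 3 more useful for most components. A single input distribution pays for this bias with lost entropy in Mode 2, so it gains little. A code can use a different bias for each codeword. Mode 2 occurs only about $N$ times, too rarely to reveal the bias, so almost no output entropy is lost.

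### B. Converse Part: Upper Bound on the $\varepsilon'$-Capacity

**Lemma 3.** The channel above satisfies
$$nC(\varepsilon'|\boldsymbol W)\le nI_0+\frac{\alpha\lambda\rho}{24}\,mN.$$

(Proof) Let $X=(Z,G,U)$ have any distribution $P$. Put $\theta_\ell:=\mathsf E\,\xi_\ell(X)$ and
$$D_Z:=a\log N-H(Z),\qquad D_G:=m\log2-H(G|Z).$$
Given the mode, the output is a function of the input. Its entropy in Mode 3 is at most $\log2+\frac{1+\theta_\ell}2m\log2$. Since $1-\kappa\ge\frac12$,
$$I(P,W_\ell)\le I_0-\frac{D_Z}2-\eta D_G+\frac{\log2}2\kappa m\theta_\ell.\tag{11}$$

For $j\in[m]$, let $p_j$ be the distribution of $Z_{\bar j}$. Put $D_j:=\log N-H(p_j)$ and $f_j(v):=\mathsf E[G_j|Z_{\bar j}=v]$. Subadditivity of entropy and Pinsker's inequality give
$$\frac1m\sum_jD_j\le\frac{D_Z}a,\qquad\sum_j\sum_vp_j(v)f_j(v)^2\le2D_G.\tag{12}$$
We have $\theta_{(j,r)}=\sum_v\Phi(r,v)p_j(v)f_j(v)$. By the orthogonality of $\Phi$,
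$$\frac1N\sum_r|\theta_{(j,r)}|\le\Big(\frac1N\sum_r\theta_{(j,r)}^2\Big)^{1/2}=\|p_jf_j\|_2.$$

To bound this norm, put $t_v:=Np_j(v)$. Then $D_j=\frac1N\sum_v(t_v\log t_v-t_v+1)$. Every summand is nonnegative, and for $t_v>8$ it is at least $\frac12t_v\log t_v\ge t_v$. We split the vector $p_jf_j$ into three parts.

- The part with $t_v\le8$ has squared norm at most $\frac8N\sum_vp_j(v)f_j(v)^2$.
- The set where $8<t_v\le N^{1/4}$ has $p_j$-mass at most $D_j$. This part has squared norm at most $N^{-3/4}D_j$.
- The set where $t_v>N^{1/4}$ has $p_j$-mass at most $8D_j/\log N$, which also bounds the norm of this part.

Averaging over $j$ and using (12) with Jensen's inequality, we get
$$\sum_\ell w_\ell|\theta_\ell|\le4\sqrt{\frac{D_G}{mN}}+N^{-3/8}\sqrt{\frac{D_Z}a}+\frac{8D_Z}{a\log N}.\tag{13}$$

If $w(S)\ge1-\varepsilon'$, then $\min_{\ell\in S}\theta_\ell\le(1-\varepsilon')^{-1}\sum_\ell w_\ell|\theta_\ell|$. Put $\beta:=\frac{\log2}{2(1-\varepsilon')}$ and substitute (13) into (11). The last term of (13) contributes at most
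$$\frac{8\beta\kappa b}{\log N}D_Z\le\frac{4\alpha}{1-\varepsilon'}D_Z\le\frac{D_Z}4.$$
Therefore
$$\begin{aligned}
\min_{\ell\in S}I(P,W_\ell)-I_0
&\le\Big(4\beta\kappa\sqrt{\tfrac mN D_G}-\eta D_G\Big)+\Big(\beta\kappa mN^{-3/8}\sqrt{\tfrac{D_Z}a}-\frac{D_Z}4\Big)\\
&\le\frac{4\beta^2\kappa^2m}{N\eta}+\beta^2\kappa^2mbN^{-3/4}.
\end{aligned}$$
After multiplication by $n$, the first term equals $4\beta^2\alpha^2mN$. The second is at most $\beta^2\alpha^2mN$, because $n\ge N^{3/2}$ and $b\le\log_2N\le N^{1/4}$. Since $5\beta^2\le(1-\varepsilon')^{-2}$, the lemma follows from (1) and (10). □

### C. Direct Part: A Code Exceeding the Bound

The next lemma supplies the random bias. Property (a) says that it helps most components. Property (b) will show that it is hard to detect.

**Lemma 4.** There is a random vector $\mu\in[-1,1]^N$ with the following properties.

(a) If $r$ is uniform on $[N]$ and independent of $\mu$, then
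$$\Pr\Big\{\frac{(\Phi\mu)_r}N<\frac{\lambda\rho}{2\sqrt N}\Big\}\le3\rho.$$

(b) If $\mu'$ is an independent copy of $\mu$, then $\mathsf E\,e^{\langle\mu,\mu'\rangle}\le4\exp(3\lambda^{5/2}N)$.

(Proof) See Appendix B. □

We now define the input $X^n$. Draw independent copies $\boldsymbol\mu=(\mu_1,\dots,\mu_m)$ of $\mu$, once for the whole block. Given $\boldsymbol\mu$, the $n$ letters are i.i.d. In each letter, $Z$ and $U$ are independent and uniform. Given $(Z,U)$, the signs $G_j$ are independent with means $\mu_j(Z_{\bar j})$.

Given $\boldsymbol\mu$, the mean of $\xi_\ell(X)$ for $\ell=(j,r)$ is
$$\theta_\ell=(\Phi\mu_j)_r/N,\qquad\text{so that}\qquad\sum_\ell w_\ell\theta_\ell^2\le\frac1N.\tag{14}$$

**Lemma 5.** The output $Y^n$ of the mixed channel under this input satisfies
$$D(P_{Y^n}\|Q^n)\le D_0:=3\lambda^{5/2}mN+m\log4+\sqrt n.$$

(Proof) By convexity, it suffices to bound the average over $\ell$ of the divergence for the component $W_\ell$. We apply the chain rule in three steps.

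First reveal the modes and the values of $z$ shown in Modes 1 and 2. These data are independent of $\boldsymbol\mu$ and have the same distribution as under $Q^n$. They contribute zero.

Next reveal the signs shown at the set $\mathcal T$ of times in Mode 2. Given the first step, the $m$ vectors $(G_{t,j})_{t\in\mathcal T}$ are independent, and under $Q^n$ they are uniform. We use the second-moment method for mixtures (cf. [8]). By $D\le\log(1+\chi^2)$, the $j$th vector contributes at most
$$\log\mathsf E_{\mu,\mu'}\prod_{t\in\mathcal T}\big(1+\mu(z_{t,\bar j})\,\mu'(z_{t,\bar j})\big).$$
Average over the first step and apply Jensen's inequality. Since $\eta/N=1/n$, the result is at most
$$\log\mathsf E\Big(1+\frac{\langle\mu,\mu'\rangle}n\Big)^n\le\log\mathsf E\,e^{\langle\mu,\mu'\rangle}\le\log4+3\lambda^{5/2}N.$$

Finally reveal the outputs in Mode 3. Conditioning also on $\boldsymbol\mu$ can only increase their divergence. They are then independent, and each contributes the binary divergence between $\frac{1+\theta_\ell}2$ and $\frac12$, which is at most $\theta_\ell^2$. By (14), the average total is at most $n\kappa/N=\alpha\sqrt N\le\sqrt n$. □

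Let $\ell$ be the component in use, and put $V_t:=\log\frac{W_\ell(Y_t|X_t)}{Q(Y_t)}$. Since $W^n\ge W_\ell^n/(mN)$,
$$\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}\ge\sum_{t=1}^nV_t-\log(mN)-\log\frac{P_{Y^n}(Y^n)}{Q^n(Y^n)}.\tag{15}$$

The value of $V_t$ is $a\log N$ in Mode 1 and $a\log N+m\log2$ in Mode 2. In Mode 3 it is $(1+m\boldsymbol 1\{\xi_\ell(X_t)=1\})\log2$. Given $(\boldsymbol\mu,\ell)$, the $V_t$ are therefore i.i.d. in $[0,\log|\mathcal X|]$ with mean $I_0+\frac{\log2}2\kappa m\theta_\ell$. By Lemma 4(a), Chebyshev's inequality and $\frac{\log2}4>\frac16$,
$$\sum_tV_t\ge nI_0+\frac{\alpha\lambda\rho}6mN-\sqrt{n/\rho}\,\log|\mathcal X|$$
with probability at least $1-4\rho$.

The negative part of $\log(P_{Y^n}(Y^n)/Q^n(Y^n))$ has mean at most one. By Lemma 5 and Markov's inequality, this logarithm exceeds $(D_0+1)/\rho$ with probability at most $\rho$.

Both $m\log4$ and $\log(mN)$ are at most $\log|\mathcal X|$. Using (10), we conclude that with probability at least $1-5\rho$ the left-hand side of (15) exceeds
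$$\varphi:=nI_0+\frac{\alpha\lambda\rho}8mN-c\sqrt n\log|\mathcal X|,$$
where $c$ depends only on $\rho$. As $\varepsilon=6\rho$, Fact (F2) gives a code with maximum error probability at most $\varepsilon$ and size $M\ge\rho e^\varphi$. Together with Lemma 3, this yields
$$\log M-nC(\varepsilon'|\boldsymbol W)\ge\frac{\alpha\lambda\rho}{12}mN-c\sqrt n\log|\mathcal X|-\log\frac1\rho.\tag{16}$$

### D. Choice of Parameters

Let $B$ be the minimum in (4), and put $c_1:=\alpha\lambda\rho/288$. If $B\le2^{20}\log k$, the right-hand side of (4) is nonpositive for $c_2\ge2^{20}c_1$. A constant-output channel and a one-word code then suffice.

Assume $B>2^{20}\log k$. Let $N$ be the largest power of two with
$$N\le n^{2/3},\qquad N\le k/4,\qquad N\log_2(k/N)\le L.\tag{17}$$
It exists because $N=1$ satisfies (17). Since $2N$ violates one of the three conditions, $N\log_2(k/N)$ is at least
$$\tfrac12n^{2/3}\max\{2,\log_2(k/n^{2/3})\},\qquad k/4,\qquad\text{or}\qquad L/2,$$
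respectively. We have $\max\{2,\log_2y\}\ge\log(2+y)$ for all $y>0$, so $N\log_2(k/N)\ge B/4$ in each case. In particular, $N\ge2^{16}$.

If $k\ge N^3$, take $b:=\log_2N$ and $a:=\lfloor\log k/(3\log N)\rfloor$. Otherwise take $a:=1$ and $b:=\lfloor\log_4(k/N)\rfloor$. In both cases $1\le b\le\log_2N$ and
$$N^a4^m\le k,\qquad\tfrac16\log_2(k/N)\le m\le\log_2(k/N).$$
The channel thus has at most $k$ inputs, at most $k$ outputs and $mN\le L$ components. Moreover $mN\ge B/24$, so (16) gives (4) with a suitable $c_2$. □

## Appendix A: Proof of Lemma 1

Fix a component $\ell$ and a message $i$ with codeword $\boldsymbol x$. The variables $V_t:=\log\frac{W_\ell(Y_t|x_t)}{Q_\ell^P(Y_t)}$ are independent, and their sum has mean $n\langle T_i,d^P_\ell\rangle\ge0$.

We have $V_t\le\Lambda$ and $\mathsf Ee^{-V_t}\le1$. The latter gives $\Pr\{V_t<-v\}\le e^{-v}$, and hence $\mathsf EV_t^2\le\Lambda^2+2\le2\Lambda^2$. Since $e^y\le1+y+y^2$ for $y\le1$,
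$$\mathsf E\,e^{s(V_t-\mathsf EV_t)}\le e^{2s^2\Lambda^2}\qquad(0\le s\le1/\Lambda).$$
Put $h:=\Lambda\sqrt{8n\log(1/\zeta)}$. If $h\le4n\Lambda$, Chernoff's bound with $s=h/(4n\Lambda^2)$ gives
$$\Pr\Big\{\sum_tV_t>n\langle T_i,d_\ell^P\rangle+h\Big\}\le\zeta.\tag{18}$$
If $h>4n\Lambda$, this probability is zero, so (18) holds in all cases.

Now send the random message $J$. On the event $\langle T_J,d_\ell^P\rangle\le R$, at least one of the following occurs: a decoding error, the event in (18), or correct decoding with $\sum_tV_t\le nR+h$. Let $\mathcal D_i$ be the disjoint decoding sets. By a change of measure, the last event has probability at most
$$\frac{e^{nR+h}}{|A|}\sum_\ell w_\ell\sum_{i\in A}(Q_\ell^P)^n(\mathcal D_i)\le\frac{e^{nR+h}}{|A|}.$$
Hence $\varepsilon_1+2\zeta\le\varepsilon_1+\zeta+e^{nR+h}/|A|$, which is the claim. □

## Appendix B: Proof of Lemma 4

Let $\sigma_1,\dots,\sigma_N$ be i.i.d., equal to $\rho$ with probability $1-\rho$ and to $\rho-1$ otherwise. They have mean zero and absolute value at most one. Put $\nu:=\lambda\Phi\sigma/\sqrt N$, and obtain $\mu$ by clipping each coordinate of $\nu$ to $[-1,1]$. Then $\|\mu\|_2\le\|\nu\|_2\le\lambda\sqrt N$.

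Each coordinate satisfies $\mathsf E\nu_v^4\le3\lambda^4$ and $|\mu_v-\nu_v|\le\nu_v^2/4$. Thus $\mathsf E\|\mu-\nu\|_2^2\le3\lambda^4N/16$, and the event
$$\mathcal E:=\{\|\mu-\nu\|_2^2\le\lambda^3N\}$$
has probability at least $\frac12$. The required distribution is that of $\mu$ conditioned on $\mathcal E$.

*Property (a).* We have
$$\frac{\Phi\mu}N=\frac{\lambda\sigma}{\sqrt N}+\frac{\Phi(\mu-\nu)}N.$$
On $\mathcal E$, the last vector has squared norm at most $\lambda^3$. So at most $4\lambda N/\rho^2\le\rho N$ of its coordinates exceed $\lambda\rho/(2\sqrt N)$ in absolute value. Also $\Pr\{\sigma_r\ne\rho\,|\,\mathcal E\}\le2\rho$. These two bounds give (a).

*Property (b).* If both copies satisfy $\mathcal E$, then
$$\langle\mu,\mu'\rangle=\langle\nu,\nu'\rangle+\langle\mu-\nu,\mu'\rangle+\langle\nu,\mu'-\nu'\rangle\le\lambda^2\langle\sigma,\sigma'\rangle+2\lambda^{5/2}N.$$
Without conditioning, the products $\sigma_r\sigma_r'$ are independent, centered and lie in $[-1,1]$. Hoeffding's lemma gives $\mathsf Ee^{\lambda^2\langle\sigma,\sigma'\rangle}\le e^{\lambda^4N/2}$. Conditioning both copies on $\mathcal E$ multiplies this expectation by at most four. Since $\lambda^4/2\le\lambda^{5/2}$, Property (b) follows. □
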